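# The Price of Not Seeing Future Examples in Label Synthesis Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

In label synthesis teaching, inputs are drawn at random and a teacher chooses their labels to steer a gradient learner to a target. We determine how much the teacher loses by not seeing future inputs. We consider linear learners, real-valued labels and a known pool of vectors in the unit ball of any dimension. The cost is the expected squared error plus $B^{-2}$ times the squared label effort, with $B\ge1$. To come within a factor of two of a clairvoyant teacher with $n$ examples, a teacher who sees one example at a time needs $\Theta(n^2\log(1+B/n))$ iterations in the worst case, for large $n$. With mini-batches of size $m\le n/2$ and $B\ge n\log_2n$, the worst-case number of iterations is
$$\min_{L=1,2,\dots}\big(m\,(n/m)^{2^L}\big)^{1/L}$$
up to factors polylogarithmic in $n$ and $B$. In particular, when $B$ is also polynomial in $n$, matching one batch of size $n$ takes $n^{(1+o(1))/\log_2\log_2n}$ batches of half that size in the worst case.

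## 1 Introduction

Iterative machine teaching [1] asks how quickly a teacher can bring a gradient learner to a target model. In the label synthesis framework (LAST) of Liu et al. [2], the teacher gives up the choice of inputs. They are sampled from a pool as in SGD, and only the labels are designed.

LAST is formulated in two stages. The objective is first written as a minimization over the whole label sequence for the sampled inputs. Solving that problem requires seeing all the inputs, so we call its solver the *clairvoyant* teacher. The problem is then simplified: each label must come from a policy that sees the current example, the learner and the target. The greedy, unrolled and policy-gradient teachers of [2] all work under this simplification. That paper does not quantify its cost, and it leaves lower bounds on the iterative teaching dimension open.

We determine this cost for linear learners. Suppose a clairvoyant teacher has $n$ examples. How many mini-batches of size $m$ does a teacher without foresight need to do nearly as well, on every pool and for every target? The answer depends on $n$, $m$ and a parameter $B$ that measures how cheap large labels are. It involves neither the dimension nor a condition number.

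For $m=1$ the answer is $\Theta(n^2\log(1+B/n))$ (Theorem 1). It grows like $nB$ until $B\approx n$, and only logarithmically in $B$ afterwards. The lower bound covers every policy, however it is parameterized or trained. The upper bound is attained by an explicit teacher, whereas greedy teaching can need $\Omega(nB^2)$ iterations.

For $m\le n/2$ and $B\ge n\log_2n$ the answer is, up to polylogarithmic factors (Theorem 2),
$$F(n,m)=\min_{L=1,2,\dots}\big(m\,(n/m)^{2^L}\big)^{1/L}.\tag{1}$$
This function passes through infinitely many power laws:

| Batch size | $F(n,m)$ |
|---|---|
| $1\le m\le n^{4/5}$ | $n^2/m^{3/2}$ |
| $n^{4/5}\le m\le n^{16/17}$ | $n^{8/3}/m^{7/3}$ |
| $n^{16/17}\le m\le n^{48/49}$ | $n^4/m^{15/4}$ |
| $m=n/2$ | $n^{(1+o(1))/\log_2\log_2n}$ |

By the last row, halving the batch can cost more than any power of $\log n$ iterations. The cause is a nested birthday effect. Two nearly parallel inputs reveal a new direction, two revealed directions reveal another, and so on for $L$ levels. Our main technical result (Theorem 3) shows that no arrangement of vectors does substantially better.

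## 2 Related Work

**Machine teaching.** Exponential teachability has been proved for teachers that select inputs [1], synthesize labels [2] or synthesize inputs [3]. The rates depend on curvature or on the richness of the teacher's options. Lessard et al. [4] use optimal control to show that greedy teaching can be far from optimal when the teacher chooses the inputs.

**Online data poisoning.** The same control problem arises when an attacker manipulates a data stream. Wang and Chaudhuri [5] study clairvoyant attackers. Zhang et al. [6] use them as an experimental benchmark and bound the loss from not knowing the input distribution. Closest to our question, Margiotta et al. [7] study label attacks with a quadratic effort cost. For isotropic Gaussian inputs and a steady-state objective, they observe that calibrated greedy attacks nearly match clairvoyant ones. We know of no earlier worst-case comparison between online and clairvoyant label control.

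**Control with random actuation.** Arya et al. [8] characterize mean-square stabilizability for symmetric system matrices and actuation directions uniform on the sphere. They use a Riccati recursion whose optimal control is greedy in a time-varying norm, and our teacher is a variant of this classical construction. Advance knowledge of actuation directions is considered in [9], and [8] lists look-ahead as a future direction.

**Random projections.** Unconstrained greedy LAST for least squares is a randomized Kaczmarz method [10]. Expected projections onto random spans are well understood for sub-Gaussian sketches [11], while we need arbitrary vectors. Our proofs borrow several ideas. The fixed points resemble Tyler's scatter estimator [12], and the hard pools resemble Wagner's generalized birthday trees [13]. We also use the variable-splitting argument from percolation [14, 15] and the decoupling approach to random submatrices [16].

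## 3 Label Synthesis with and without Foresight

**Teaching protocol.** A pool is a finite list of vectors in the unit ball of $\mathbb R^d$, with repetitions allowed. At iteration $t$, $m$ independent uniform samples form the columns of $Z_t\in\mathbb R^{d\times m}$. The teacher chooses $y_t\in\mathbb R^m$, and a least squares learner with per-example step size $\eta$ updates
$$w_t=w_{t-1}+Z_ta_t,\qquad a_t=\eta\,(y_t-Z_t^\top w_{t-1}).$$
Choosing labels is therefore the same as choosing $a_t\in\mathbb R^m$. This is also true for a cross-entropy logistic learner with unconstrained real labels. Write $\Delta_t=w_t-w^*$. The teacher knows the pool, $w^*$, the horizon, the past and the current batch, but no future batch.

**Teaching objective.** For $B\ge1$ and initial error $\Delta_0=\Delta$, define
$$V_{m,T}(\Delta)=\inf_{\text{teachers}}\ \mathbb E\Big[\|\Delta_T\|^2+B^{-2}\sum_{t=1}^T\|a_t\|^2\Big].$$
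The effort term is a penalized form of the magnitude constraint in [2], which keeps labels near the learner's predictions. The value $V_{m,T}$ is nonincreasing in $m$ and $T$, because the teacher can use zero coefficients.

### 3.1 The Clairvoyant Benchmark

A teacher who sees all $n$ inputs in advance can choose all $n$ coefficients jointly, whatever batch size the learner uses. Its cost is
$$V_{n,1}(\Delta)=\Delta^\top\,\mathbb E(I+B^2ZZ^\top)^{-1}\Delta,\qquad Z\in\mathbb R^{d\times n}.\tag{2}$$
Let $T^*(n,m,B)$ be the least $T\ge1$ such that
$$V_{m,T}(\Delta)\le2\,V_{n,1}(\Delta)\quad\text{for every dimension, every pool and every }\Delta.$$

### 3.2 A Teaching Policy with a Changing Norm

For $M\succ0$ and a random batch $Z$ of size $m$, put
$$\Phi(M)=\mathbb E\big[Z(Z^\top M^{-1}Z+B^{-2}I)^{-1}Z^\top\big],\qquad M_0=I,\quad M_{s+1}=M_s+\Phi(M_s).$$
At iteration $t$ of $T$, our teacher chooses
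$$a_t=\arg\min_a\ (\Delta_{t-1}+Z_ta)^\top M_{T-t}^{-1}(\Delta_{t-1}+Z_ta)+B^{-2}\|a\|^2.\tag{3}$$
Early in training, this norm tolerates errors that later examples are likely to repair. The matrices $M_s$ do not depend on the target.

**Proposition 1 (Cost of the policy).** *The teacher (3) has expected cost at most $\Delta^\top M_T^{-1}\Delta$.*

### 3.3 Theoretical Guarantees and Lower Bounds

Throughout, $c,C,C_0,n_0$ are positive absolute constants. All proofs are in the Appendix.

**Theorem 1 (One example at a time).** *For $n\ge560$ and $B\ge1$,*
$$c\,n^2\log(1+B/n)\le T^*(n,1,B)\le C\,n^2\log(1+B/n).$$
*The upper bound holds for all $n\ge1$ and is attained by (3).*

**Proposition 2 (Greedy teaching).** *For $n\ge560$, $B\ge1$ and $m=1$, there are a two-point pool in $\mathbb R^2$ and an initial error $\Delta$ for which greedy teaching has expected squared error above $2V_{n,1}(\Delta)$ for all $T\le nB^2/160$. This holds whether or not the greedy step includes the effort term.*

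For fixed $n$, greedy teaching is thus exponentially slower than (3) as $B$ grows. Next we allow mini-batches.

**Theorem 2 (Mini-batches).** *Let $1\le m\le n/2$. For every $B\ge1$, the teacher (3) attains*
$$T^*(n,m,B)\le C\,F(n,m)\,\log^5n\,\log(nB).$$
*If $B\ge n\log_2n$, then $T^*(n,m,B)\ge c\,F(n,m)$.*

The upper bound rests on a statement about arbitrary vectors. Given nonzero vectors $v_1,\dots,v_J$ and $S\subseteq[J]$, let $\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{v_i:i\in S\}$. Let $Y_j$ be a uniformly random $j$-element subset of $[J]$. Unmarked matrix norms are operator norms.

**Theorem 3 (Growth of random spans).** *Let $J\ge n\ge n_0$, $\ell=\lceil\log_2n\rceil$ and $16\ell^2\le m\le n/2$. Then*
$$\|\mathbb E\,\Pi_{Y_m}\|\le\frac1{C_0\ell^5F(n,m)}\quad\Longrightarrow\quad\|\mathbb E\,\Pi_{Y_n}\|\le\frac14.$$

The proof merges sampled vectors into clusters whenever their spans overlap. The final clusters are nearly orthogonal. Small clusters cannot capture a fixed direction, because they would already occur too often among $m$ samples. Large clusters are unlikely to occur at all, because each doubling of size requires another rare overlap. Balancing these two facts gives (1).

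**Remark 1 (Iterative teaching dimension).** Suppose a clairvoyant teacher with $n$ examples reaches mean squared error $\epsilon$ with expected effort $\mathbb E\|a\|^2\le W$, where $W\ge\epsilon$. Take $B^2=W/\epsilon$ in Theorem 1. Then (3) reaches mean squared error $4\epsilon$ in $O\big(n^2\log(1+\sqrt{W/\epsilon}/n)\big)$ single-example iterations, with no curvature assumption.

## 4 Additional Discussions

**Strength of the lower bounds.** Both lower bounds hold even if the online teacher pays nothing for effort. Letting $B\to\infty$ in Theorem 1 shows that no finite dimension-free comparison exists without the effort term. The lower bound in Theorem 2 also holds in probability. For large $F$, the clairvoyant teacher can hit the target exactly with probability at least $0.97$. Any teacher with $cF$ batches is left with half the initial distance with probability at least $0.9$. The lower bound in Theorem 1 is proved in mean square only.

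**Open problems.** Theorem 2 leaves a gap of $\log^5n\log(nB)$, and it gives no matching lower bound for $B<n\log_2n$. Our teacher uses the pool and the iteration counter. We do not know whether a stationary policy attains the same bounds. Nonlinear learners and one-hot labels are not covered.

## 5 Concluding Remarks

For linear learners, replacing optimization over the label sequence by a policy has a worst-case price that is independent of dimension and conditioning. We determined this price up to constants for single examples, and up to polylogarithmic factors for mini-batches with $B\ge n\log_2n$. In both cases, pools built from birthday collisions are the hardest ones, up to those factors.

# Appendix

## A Proof of Proposition 1 and Common Facts

Minimize in (3) with a general $M$ in place of $M_{T-t}$, and average over the batch. The result is the quadratic form in $\Delta_{t-1}$ with matrix
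$$M^{-1}-M^{-1}\Phi(M)M^{-1}\preceq(M+\Phi(M))^{-1}.$$
The inequality follows from $I-A\preceq(I+A)^{-1}$ for $A\succeq0$. Induction on the number of remaining iterations proves the proposition. ∎

We record four facts for later use.

**Fixed points.** Let $\Psi$ be a continuous, bounded, order-preserving map from $\{M\succeq I\}$ to positive semidefinite matrices. Iterating $M\mapsto I+\Psi(M)$ from $I$ gives a bounded increasing sequence, whose limit solves $M=I+\Psi(M)$. The map $\Phi$ has these properties. It also satisfies $\Phi(M)\preceq mB^2I$, and $\Phi(\alpha M)\succeq\alpha\Phi(M)$ for $0<\alpha\le1$.

**Growth.** Fix $M\succeq I$ and write $M(\alpha)=I+\alpha(M-I)$. Since $\Phi$ preserves order and $M_t$ increases,
$$M_t\succeq M(\alpha),\quad\Phi(M(\alpha))\succeq\rho\,(M-I)\quad\Longrightarrow\quad M_{t+s}\succeq M(\alpha+s\rho).\tag{4}$$

**Comparison.** Let $M\succeq I$ and let $Z$ consist of $n$ samples. By (2) and Proposition 1,
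$$M_T\succeq M,\quad\mathbb E(M+B^2ZZ^\top)^{-1}\succeq\tfrac12M^{-1}\quad\Longrightarrow\quad V_{m,T}\le2V_{n,1},\tag{5}$$
and the teacher (3) attains this bound.

**Poissonization.** If a binomial variable has integer mean, that mean is a median [17]. By taking limits, the same holds for Poisson variables. Consider a nonnegative function of the sample that is monotone, in either direction, under adding examples. Its mean for $n$ examples is then at most twice its mean for $\mathrm{Poisson}(n)$ examples.

## B Proof of Theorem 1

### B.1 A resolvent bound

**Lemma 1.** *There is an absolute constant $A\ge1$ with the following property. Let $z$ be a finitely supported random vector with $\|z\|\le B$. Put $b=\sqrt{1+\|z\|^2}$ and $P_z=zz^\top/b^2$. If*
$$An\,\mathbb E\big[\min(n,\sqrt{Bb})\,P_z\big]\preceq I,$$
*then independent copies $z_1,\dots,z_n$ satisfy $\mathbb E(I+\sum_iz_iz_i^\top)^{-1}\succeq\frac12I$.*

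*Proof.* Fix a unit vector $f$. The quantity
$$\mathcal L=1-f^\top\Big(I+\sum_iz_iz_i^\top\Big)^{-1}f=\min_\zeta\Big\{\|f-\zeta\|^2+\sum_i(z_i^\top\zeta)^2\Big\}$$
lies in $[0,1]$ and increases when samples are added. It suffices to prove $\mathbb E\mathcal L\le1/4$ for $\mathrm{Poisson}(n)$ samples.

Let $b_0=\min(n,B)$. Call $z$ *heavy* if $b>2b_0$, which is possible only if $B>n$. Otherwise put $z$ in class $j\ge0$ when $2^j\le b<2^{j+1}$. Only classes with $2^j\le2b_0$ are considered. For a non-heavy vector, $\min(n,\sqrt{Bb})\ge\sqrt{b_0b/2}$. Hence
$$\Sigma_j:=n\,\mathbb E[P_z\mathbf 1_{\text{class }j}]\preceq\theta_jI,\qquad\theta_j=\frac{\sqrt2}{A\sqrt{b_02^j}}\ge\frac1{An}.$$

*Heavy samples.* With $u=z/\|z\|$, the hypothesis gives $\Sigma_h:=n\mathbb E[uu^\top\mathbf 1_{\text{heavy}}]\preceq\frac2{An}I$. Summing over heavy samples,
$$\mathbb E\sum_{i\ne i'}(u_i^\top u_{i'})^2=\operatorname{tr}\Sigma_h^2\le2/A.$$
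Call the sample *good* if this sum is at most $1/4$. This fails with probability at most $8/A$. For a good sample, the Gram matrix of the heavy $u_i$ is at least $I/2$. The projection $\Pi$ onto their span then satisfies $\Pi\preceq2\sum u_iu_i^\top$. Let $Q_h=I-\Pi$ for a good sample and $Q_h=I$ otherwise. Then $\|I-\mathbb EQ_h\|\le4/(An)$.

*The test vector.* Give each sample of class $j$ an independent uniform time in $[j,j+1)$. Starting from $f$, apply the contractions $I-P_z$ in time order, and finally apply $Q_h$. Call the result $\zeta$.

For $s\in[j,j+1)$, let $f_s$ be the vector just before time $s$. Let $Q_s$ be the product of all later factors, including $Q_h$. These two are independent, and $\|f_s\|\le1$. The factors in a class-$i$ interval of length $\lambda$ have expected product $\exp(-\lambda\Sigma_i)$. Therefore
$$\|I-\mathbb EQ_s\|\le\frac4{An}+\sum_{i\ge j}\theta_i\le8\theta_j.$$
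Every contraction $Q$ satisfies $\|(I-Q)v\|^2\le2v^\top(I-Q)v$. Thus, for fixed $v$,
$$\mathbb E\|(I-Q_s)v\|^2\le16\theta_j\|v\|^2.\tag{6}$$
In particular, $\mathbb E\|f-\zeta\|^2\le16\theta_0$.

*Residuals.* The Mecke formula [18, Theorem 4.1] states that a Poisson process $\omega$ with intensity $\nu$ satisfies $\mathbb E\sum_{x\in\omega}h(x,\omega)=\int\mathbb Eh(x,\omega+\delta_x)\,\nu(dx)$ for $h\ge0$. So class $j$ contributes
$$\int_j^{j+1}n\,\mathbb E\big[(z^\top Q_s(I-P_z)f_s)^2\,\mathbf 1_{\text{class }j}\big]\,ds$$
to $\mathbb E\sum_i(z_i^\top\zeta)^2$, where $z$, $Q_s$ and $f_s$ are independent. Expand
$$z^\top Q_s(I-P_z)f_s=\frac{z^\top f_s}{b^2}-z^\top(I-Q_s)f_s+\frac{z^\top(I-Q_s)z}{b^2}\,z^\top f_s.$$
The square of the first term contributes at most $\theta_j$. For the other two, use (6) and $n\mathbb E[zz^\top\mathbf 1_{\text{class }j}]\preceq4^{j+1}\theta_jI$. Each of their squares contributes at most $64\cdot4^j\theta_j^2$.

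Heavy residuals vanish for a good sample. Also $\sum_j4^j\theta_j^2\le8/A^2$, because $2^j\le2b_0$. Consequently
$$\mathbb E\mathcal L\le\frac8A+16\theta_0+3\sum_j\big(\theta_j+128\cdot4^j\theta_j^2\big)=O(1/A).$$
Taking $A$ large proves the lemma. ∎

### B.2 Upper bound

For $M\succeq I$, let $g_M(x)=(x^\top M^{-1}x+B^{-2})^{-1}\in[\frac12,B^2]$. Then $\Phi(M)=\mathbb E[g_Mxx^\top]$. Since $g_M$ increases with $M$, there is a fixed point
$$M=I+An\,\mathbb E\big[\min(ng_M,\,Bg_M^{3/4})\,xx^\top\big].\tag{7}$$
Put $z=BM^{-1/2}x$, so that $g_M=B^2/b^2$. Conjugating (7) by $M^{-1/2}$ gives the hypothesis of Lemma 1. Its conclusion is the second condition in (5).

It remains to reach $M_T\succeq M$. For $\alpha\in[0,1]$ we have $M(\alpha)\succeq I$ and $M(\alpha)\succeq\alpha M$. Hence
$$g_{M(\alpha)}\ge\max(\tfrac12,\alpha g_M)\ge\tfrac12(\alpha g_M)^{3/4}.$$
Comparing with (7), we may use (4) with
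$$\rho=\frac1{An}\max\Big\{\frac\alpha n,\ \frac{\alpha^{3/4}}{2B},\ \frac1{2B^3}\Big\}.$$
One step reaches $\alpha=2^{-i_0}$, where $i_0=\lceil\log_2(2AnB^3)\rceil$. Doubling $\alpha=2^{-i}$ takes at most $\lceil An\min(n,2B\,2^{-i/4})\rceil$ steps. So $\alpha=1$ is reached within
$$1+i_0+An\sum_{i\ge1}\min(n,2B\,2^{-i/4})=O\big(n^2\log(1+B/n)\big)$$
steps. The term $i_0$ is absorbed because $n^2\log(1+B/n)\ge n\log(1+B)$. ∎

### B.3 Lower bound

Let $N=\lfloor\min(nB,n^2/560)\rfloor\ge n$ and $R^2=n^2B^2/(280N)\ge2$. With orthonormal $e_*,e_1,\dots,e_N$, take the pool
$$x_i^\pm=\tfrac12(e_i\pm e_*/R),\qquad i\in[N],\tag{8}$$
and $\Delta=e_*$.

*The clairvoyant teacher.* Let $h$ count the indices for which both signs are sampled. For $\mathrm{Poisson}(n)$ samples, $h$ is binomial with mean
$$N\big(1-\exp(-n/2N)\big)^2\ge n^2/(7N)\ge80.$$
By Chebyshev's inequality, $h<n^2/(14N)$ has probability at most $0.05$. For exactly $n$ samples its probability is at most $0.1$, and on that event the teacher does nothing. Otherwise it averages the identities $e_*=R(x_i^+-x_i^-)$ over the $h$ pairs. This teaches exactly, with $\|a\|^2=2R^2/h\le B^2/10$. Hence $V_{n,1}(e_*)\le0.2$.

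*Online teachers.* Drop the effort term, and write $\Delta(i)$ for coordinates. By dynamic programming, the optimal cost with $t$ steps left is $p_t\sum_i\Delta(i)^2+q_t\Delta(*)^2$. Indeed, the random sign cancels the cross terms, leaving $p_0=q_0=1$ and
$$p_{t+1}=p_t-\frac{p_t^2/N}{p_t+q_t/R^2},\qquad q_{t+1}=q_t-\frac{q_t^2/R^2}{p_t+q_t/R^2}.$$
Thus $p_t\ge(1-1/N)^t$ and $q_{t+1}\ge q_t-1/(R^2p_t)$. Summing gives
$$q_T\ge1-\frac N{R^2}\big(\exp(2T/N)-1\big).$$
So $V_{1,T}(e_*)\ge\frac12>2V_{n,1}(e_*)$ whenever
$$T\le\frac N2\log\Big(1+\frac{n^2B^2}{560N^2}\Big).$$
If $B\le n/560$, the right side is at least $cnB\ge cn^2\log(1+B/n)$. Otherwise $N=\lfloor n^2/560\rfloor$, and the logarithm is at least $\log(1+B/n)$. ∎

## C Proof of Proposition 2

Use the pool (8) with $N=1$, $R^2=nB^2/80$ and $\Delta=e_*$. With probability at least $1-4/n\ge0.99$, each sign occurs at least $n/4$ times. Exact teaching then needs $\|a\|^2\le8R^2/n=B^2/10$. So $V_{n,1}(e_*)\le0.11$.

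A greedy step is $\Delta\mapsto(I-\gamma xx^\top)\Delta$, where $\gamma=\|x\|^{-2}$ or $\gamma=(\|x\|^2+B^{-2})^{-1}$. In both cases $\gamma$ is a constant at most $4$. Since $\mathbb Exx^\top=\operatorname{diag}(\frac14,\frac1{4R^2})$, we get $\mathbb E\Delta_T(*)\ge(1-R^{-2})^T$. For $T\le R^2/2$ this is at least $1/2$, so $\mathbb E\|\Delta_T\|^2\ge1/4>0.22$. ∎

## D Proof of Theorem 2

Put $r=n/m\ge2$, $F=F(n,m)$ and $F_L=(mr^{2^L})^{1/L}$. Since $F_2\le F_1$, we may fix a minimizer $L\ge2$. Let $k=2^{L-1}$. The identity $F_{L+1}^{L+1}=F_L^Lr^{2^L}$ and minimality give
$$F^L=mr^{2k},\qquad r^2\le r^k\le F\le r^{2k},\qquad F\le n^2/m,\qquad k\le\log_2F\le2\log_2n.\tag{9}$$

### D.1 Upper bound

Suppose first that $m<16\ell^2$ or $n<n_0$. Then $n^2\le m^2F=O(\ell^4F)$. Since $V_{m,T}\le V_{1,T}$, the bound follows from Theorem 1. The teacher (3) attains it, because adding columns to $Z$ increases $\Phi$ and hence every $M_t$.

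Otherwise let $K=2C_0\ell^5F$, and take a fixed point $M=I+K\Phi(M)$. Then $M\preceq\kappa I$ with $\kappa=1+KmB^2$. For $\alpha\in[0,1]$ we have $M(\alpha)\succeq\max(\alpha,1/\kappa)M$, so (4) applies with $\rho=\max(\alpha,1/\kappa)/K$. One step reaches $\alpha=1/(\kappa K)$, and each doubling takes $\lceil K\rceil$ steps. Thus $M_T\succeq M$ for some $T=O(K\log(nB))$.

We now verify the other condition in (5). Repeat the pool to obtain a list $x_1,\dots,x_J$, and set
$$v_i=(BM^{-1/2}x_i,\ e_i)\in\mathbb R^d\oplus\mathbb R^J.$$
If $Z$ has the columns $x_i$, $i\in S$, then the upper left block of $\Pi_S$ is
$$M^{-1/2}Z(Z^\top M^{-1}Z+B^{-2}I)^{-1}Z^\top M^{-1/2}=I-M^{1/2}(M+B^2ZZ^\top)^{-1}M^{1/2}.\tag{10}$$
The lower right block is at most $\operatorname{diag}(\mathbf 1_S)$.

As $J\to\infty$, sampling without replacement converges to independent sampling. So the upper left block of $\mathbb E\Pi_{Y_m}$ tends to $M^{-1/2}\Phi(M)M^{-1/2}\preceq I/K$. The lower right block is at most $(m/J)I$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Hence $\|\mathbb E\Pi_{Y_m}\|\le2/K$ for large $J$.

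Theorem 3 gives $\|\mathbb E\Pi_{Y_n}\|\le1/4$. Letting $J\to\infty$ in (10) yields $\mathbb E(M+B^2ZZ^\top)^{-1}\succeq\frac34M^{-1}$ for $n$ samples. Now (5) applies. ∎

### D.2 Lower bound

Since $T^*\ge1$, we may assume that $F$ exceeds a large absolute constant.

**The pool.** Set $D=\lfloor F/400\rfloor$ and $N=\lceil F^2/r^{2k}\rceil$. By (9), $N\le2F^2/r^{2k}\le2F$. Take $N$ rooted trees, with leaves at level $0$ and roots at level $L$. Every non-root node has a sign. A node at level $1$ has one child of each sign. A node at a higher level has $D$ children of each sign.

There are $2N(2D)^{L-1}$ leaves. If $L\ge3$, this is at most $8F^2r^{-2k}(F/200)^{L-2}D\le mD$, and we set $\lambda=1$. If $L=2$, then $N=m$, there are $4mD$ leaves, and we set $\lambda=4$.

Use an orthonormal basis consisting of $e_*$ and one vector $e_v$ for each internal node $v$. Let $R^2$ be the number of internal nodes, so that $R^2\le4mD\le n^2/100$. Define
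$$u_v=e_*/R\ \text{ for a root }v,\qquad u_{v'}=\tfrac12(e_v+s\,u_v)\ \text{ for a child }v'\text{ of }v\text{ with sign }s.$$
All these vectors have norm at most $1$. The pool consists of the vectors of the leaves, padded with zero vectors to length $J=\lambda mD$. The initial error is $e_*$.

Given a sample, call a leaf *active* if it is sampled. Call an internal node active if it has active children of both signs. In that case $u_v$ is the difference of their vectors.

**The clairvoyant teacher succeeds.** If a root is active, then $e_*/R$ is a signed sum of $2^L$ sampled vectors. Exact teaching then has
$$\|a\|^2=2kR^2\le0.04\,n^2\log_2n\le0.04B^2.$$

For $\mathrm{Poisson}(n)$ samples, let $\sigma_j$ be the probability that a level-$j$ node has an active child of a given sign. Then
$$\sigma_1=1-\exp(-n/J),\qquad\sigma_{j+1}=1-(1-\sigma_j^2)^D.$$
Compare this with $\tau_1=n/J$ and $\tau_{j+1}=D\tau_j^2$, whose solution is $\tau_j=(r/\lambda)^{2^{j-1}}/D$. We have $\sigma_j\le\tau_j$. For $j<L$, (9) gives $\tau_j\le\varepsilon:=\sqrt F/D$. The inequality $1-\exp(-x)\ge x\exp(-x)$ and induction give
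$$\sigma_j\ge\tau_j\exp(-(2^j-1)\varepsilon)\qquad(j<L).$$

Put $\delta=r^k/F\le1$. Then $\tau_L\ge r^k/(16D)\ge25\delta$ and $N\ge\delta^{-2}$. Since $k\varepsilon\to0$ as $F\to\infty$, we obtain $D\sigma_{L-1}^2\ge20\delta$. Hence $\sigma_L\ge1-\exp(-20\delta)$.

No root is active with probability $(1-\sigma_L^2)^N$. If $\delta\ge1/4$, this is at most $2\exp(-5)$. If $\delta<1/4$, concavity gives $\sigma_L\ge3\delta$, and the probability is at most $\exp(-9)$. For exactly $n$ samples, the failure probability is therefore below $0.03$. Thus $V_{n,1}(e_*)\le0.07$.

**Small batches rarely touch a coordinate.** Say that a batch *touches* coordinate $v$ if $v$ has an active child. It touches $*$ if some root is active. In a batch of size $m$, any $h$ specified distinct leaves all occur with probability at most $(m/J)^h$. A union bound over minimal witnessing sets of leaves therefore obeys the recursion for $\tau_j$ with $r$ replaced by $1$. So a node has an active child of a given sign with probability at most $1/D$, and is active with probability at most $1/D^2$. Every coordinate is thus touched with probability at most
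$$\phi:=\max(2/D,\ N/D^2)=O(1/F).$$

**A norm that decreases slowly.** Let $\|\Delta\|_\bullet=R|\Delta(*)|+\sum_v|\Delta(v)|$. Let $\Delta'$ be the restriction of $\Delta$ to the coordinates touched by a batch $Z$. We claim that for every $a$,
$$\|\Delta+Za\|_\bullet\ge\|\Delta\|_\bullet-2\|\Delta'\|_\bullet.\tag{11}$$
Build a vector $z$ from the roots downwards.

- Put $z(*)=0$ if $*$ is touched, and $z(*)=R\operatorname{sign}\Delta(*)$ otherwise.
- For an untouched $v$, put $z(v)=\operatorname{sign}\Delta(v)$.
- For a touched $v$, pick the sign $s$ of an active child and put $z(v)=-s\langle z,u_v\rangle$.

This is well defined, because $u_v$ involves only $*$ and strict ancestors of $v$. By induction, $|\langle z,u_v\rangle|\le1$ and $|z(v)|\le1$.

Also $\langle z,u_{v'}\rangle=0$ for every active node $v'$. This is immediate for an active root, and for a child with the picked sign. If a child with the other sign is active, its parent $v$ is active. Then $\langle z,u_v\rangle=0$ by induction, so $z(v)=0$ and $\langle z,u_{v'}\rangle=0$.

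Hence $z^\top Z=0$, and $z$ has dual norm at most $1$. So $\|\Delta+Za\|_\bullet\ge\langle z,\Delta\rangle$, which proves (11).

Each batch is independent of the current error. By (11), every teacher therefore satisfies $\|\Delta_t\|_\bullet\ge(1-\gamma_t)\|\Delta_{t-1}\|_\bullet$, with $\gamma_t\in[0,1]$ and $\mathbb E\gamma_t\le2\phi$. For $T\le1/(80\phi)$, Markov's inequality gives $\sum_t\gamma_t\le1/4$ with probability at least $0.9$. On that event,
$$\sqrt2R\,\|\Delta_T\|\ge\|\Delta_T\|_\bullet\ge\tfrac34R,$$
so $\|\Delta_T\|>1/2$. Hence $V_{m,T}(e_*)\ge0.225>2V_{n,1}(e_*)$ for all $T\le cF$. ∎

## E Proof of Theorem 3

Keep the notation of (9). Then $k\le2\ell$, so $m\ge4k^2$. Set
$$\beta=(512\ell)^{-2},\qquad K=1000k^3F/\beta.$$
For large $C_0$, the hypothesis implies $\mathbb E\Pi_{Y_m}\preceq I/K$. For large $n_0$, we have $kn^{-6}\le1/(2K)$.

The *overlap* of $S,S'\subseteq[J]$ is $\operatorname{tr}(\Pi_S\Pi_{S'})$. Define *linked* sets recursively. Singletons are linked. If two disjoint linked sets, each of size at most $k$, have overlap at least $\beta$, then their union is linked. A *cluster* is a linked set of size at most $k$. A family of clusters is *separated* if its members are disjoint and have pairwise overlaps below $\beta$.

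For $p\le n/J$, let $X$ contain each index independently with probability $p$. Define
$$N_j(p)=p^j\,\#\{S\text{ linked}:|S|=j\},\qquad\Lambda_j(p)=p^j\!\!\sum_{S\text{ linked},\,|S|=j}\!\!\Pi_S,\qquad\theta(p)=\sum_{j\le k}\|\Lambda_j(p)\|.$$
Call $p$ *admissible* if $k\theta(p)\le\beta/4$. Write $p_S=p^{|S|}$. Every cluster $S$ satisfies
$$\sum_{S'\text{ cluster}}p_{S'}\operatorname{tr}(\Pi_S\Pi_{S'})\le k\theta(p).\tag{12}$$

### E.1 Large linked sets are rare

**Lemma 2.** *If $p$ is admissible, then $N_j(p)\le pJ\,(k\theta(p)/\beta)^{\lceil\log_2j\rceil}$ for $1\le j\le2k$.*

*Proof.* We have $N_1=pJ$. For $j\ge2$, count linked sets through their two parts, and let $i$ be the size of the larger part. Since $\operatorname{tr}\Lambda_i\le kN_i$,
$$N_j\le\frac1\beta\sum_{j/2\le i\le\min(k,j-1)}\operatorname{tr}(\Lambda_i\Lambda_{j-i})\le\frac{k\theta}\beta\max_{j/2\le i<j}N_i.$$
Now use induction, $k\theta/\beta\le1$ and $\lceil\log_2i\rceil\ge\lceil\log_2j\rceil-1$. ∎

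### E.2 Separated clusters are nearly orthogonal

**Lemma 3.** *Let $p$ be admissible. With probability at least $1-kn^{-7}$, every separated family $\mathcal F$ of clusters contained in $X$ satisfies*
$$\tfrac12\Pi_{\bigcup\mathcal F}\preceq\sum_{S\in\mathcal F}\Pi_S\preceq\tfrac32\Pi_{\bigcup\mathcal F}.$$

*Proof.* Let the columns of $U_S$ be an orthonormal basis of the range of $\Pi_S$. Let $G$ be the block matrix indexed by clusters with $G_{SS'}=U_S^\top U_{S'}$. Then $\|G_{SS'}\|_F^2$ is the overlap. Obtain $H$ from $G$ by zeroing every block with overlap at least $\beta$, including the diagonal blocks.

For a separated family, the principal submatrices satisfy $G_{\mathcal F}=I+H_{\mathcal F}$. The conclusion holds for $\mathcal F$ if $\|H_{\mathcal F}\|\le1/2$. Call $\mathcal F$ *bad* otherwise.

*Splitting.* Consider the event that all members of some bad family are present. One index $i$ at a time, replace the indicator of $i\in X$ by independent copies, one for each cluster containing $i$. A family uses at most one copy, because its members are disjoint.

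Condition on all other variables. Either the event is already determined, or it holds exactly when one of a nonempty set of copies equals $1$. In the second case its probability is $p$ before splitting and at least $p$ afterwards. So splitting never decreases the probability.

After all indices are split, the clusters are present independently with probabilities $p_S$. Let $\xi$ be the block diagonal matrix of their indicators. It suffices to show
$$\mathbb P(\|\xi H\xi\|>1/2)\le kn^{-7}.$$

*Deterministic estimates.* Let $W=\operatorname{diag}(\sqrt{p_S}\,I)$. Then $\|WGW\|=\|\sum_Sp_S\Pi_S\|\le\theta$. By (12), the zeroed blocks satisfy $\sum_{S'}p_{S'}\|(G-H)_{SS'}\|\le k\theta/\sqrt\beta$. The Schur test with weights $\sqrt{p_S}$ then gives
$$\|WHW\|\le\theta+k\theta/\sqrt\beta\le\sqrt\beta.$$

Let $H_S$ be the block column of $H$ indexed by $S$. By (12), $\|WH_S\|_F^2\le\beta$. By construction, $\|H_{SS'}\|_F^2\le\beta$. By Lemma 2, $\sum_Sp_S\le kn$, and so $\|WHW\|_F^2\le kn\beta$. Put $q=8\ell$, and let $\|\cdot\|_q$ be the Schatten norm. These estimates show that each of
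$$\|WHW\|_q^q,\qquad\sum_Sp_S\|WH_S\|_q^q,\qquad\sum_{S,S'}p_Sp_{S'}\|H_{SS'}\|_q^q\tag{13}$$
is at most $kn\beta^{q/2}$.

*Moments.* We use the matrix Rosenthal inequality [19, Corollary 7.4]. For independent bounded positive semidefinite matrices $P_i$ and $s\ge3$, it states that
$$\Big(\mathbb E\Big\|\sum_iP_i\Big\|_s^s\Big)^{1/(2s)}\le\Big\|\sum_i\mathbb EP_i\Big\|_s^{1/2}+\sqrt{2s-2}\,\Big(\sum_i\mathbb E\|P_i\|_s^s\Big)^{1/(2s)}.$$
For a fixed matrix $A$ with block columns $A_S$, take $s=q/2$ and $P_S=\xi_SA_SA_S^\top$. This gives
$$(\mathbb E\|A\xi\|_q^q)^{1/q}\le\|AW\|_q+\sqrt q\,\Big(\sum_Sp_S\|A_S\|_q^q\Big)^{1/q}.\tag{14}$$
Let $\xi'$ be an independent copy of $\xi$. Apply (14) with $A=\xi'H$. Then apply it in $\xi'$ to the transposes of $\xi'HW$ and of each $\xi'H_S$. Minkowski's inequality and (13) give
$$(\mathbb E\|\xi'H\xi\|_q^q)^{1/q}\le(1+2\sqrt q+q)(kn)^{1/q}\sqrt\beta\le4q\,(kn)^{1/q}\sqrt\beta.$$

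Finally, let $\chi$ be block diagonal with independent fair $0/1$ indicators. The diagonal blocks of $H$ vanish, so $H=4\,\mathbb E[\chi H(I-\chi)]$. Given $\chi$, the matrix $\chi\xi H\xi(I-\chi)$ has the law of a submatrix of $\xi'H\xi$. By Jensen's inequality, $\mathbb E\|\xi H\xi\|_q^q\le4^q\,\mathbb E\|\xi'H\xi\|_q^q$. Markov's inequality now gives
$$\mathbb P(\|\xi H\xi\|>1/2)\le kn\,(32q\sqrt\beta)^q=kn\,2^{-8\ell}\le kn^{-7}.\qquad∎$$

### E.3 Using the hypothesis on $m$ samples

**Lemma 4.** *Let $p_0=(m-k)/J$. Then $\theta(p_0)\le8k/K$, and $p_0$ is admissible.*

*Proof.* Take an admissible $p\le p_0$, and fix $j\le k$. Call a cluster $S\subseteq X$ *isolated* if it has overlap below $\beta$ with every cluster contained in $X\setminus S$.

Condition on $S\subseteq X$. By (12), $S$ fails to be isolated with probability at most $k\theta/\beta\le1/4$. By the binomial median, $|X\setminus S|\le m-k$ with probability at least $1/2$. So with conditional probability at least $1/4$, $S$ is isolated and $|X|\le m$.

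We claim that if $S$ is isolated, every linked $S'\subseteq X$ meeting $S$ lies inside $S$. This is clear for singletons. Otherwise write $S'=S_1\cup S_2$ as in the definition, with $S_1$ meeting $S$. By induction $S_1\subseteq S$, so
$$\operatorname{tr}(\Pi_S\Pi_{S_2})\ge\operatorname{tr}(\Pi_{S_1}\Pi_{S_2})\ge\beta.$$
By isolation, $S_2$ meets $S$. By induction, $S_2\subseteq S$.

It follows that distinct isolated clusters of size $j$ are disjoint, and they form a separated family. There are at most $n$ of them when $|X|\le m$. Lemma 3 gives
$$\tfrac14\Lambda_j(p)\preceq\mathbb E\Big[\mathbf 1_{|X|\le m}\!\!\sum_{S\text{ isolated},\,|S|=j}\!\!\Pi_S\Big]\preceq\tfrac32\,\mathbb E[\mathbf 1_{|X|\le m}\Pi_X]+kn^{-6}I\preceq\frac2KI.$$
The last step uses $\mathbb E[\mathbf 1_{|X|\le m}\Pi_X]\preceq\mathbb E\Pi_{Y_m}$.

Thus, on $[0,p_0]$, the inequality $k\theta\le\beta/4$ implies the strictly stronger inequality $k\theta\le8k^2/K$. Since $\theta$ is continuous and $\theta(0)=0$, the stronger inequality holds on all of $[0,p_0]$. ∎

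### E.4 Passing to $n$ samples

Let $p_1=n/J$. Since $m\ge4k^2$, we have $(1-k/m)^{2k}\ge1/2$. Hence $(p_1/p_0)^j\le2r^j$ for $j\le2k$. Both $N_j$ and $\Lambda_j$ are homogeneous of degree $j$ in $p$. By Lemma 4 and $r^k\le F$,
$$\theta(p_1)\le16kF/K=0.016\,\beta/k^2.$$
So $p_1$ is admissible.

For $k<j\le2k$ we have $\lceil\log_2j\rceil=L$. Lemma 2 at $p_0$ and the identity $mr^{2k}=F^L$ give
$$N_j(p_1)\le2r^{2k}m\Big(\frac{8k^2}{\beta K}\Big)^L=2\Big(\frac{0.008}k\Big)^L\le\frac{0.016}k.$$
Sample $X$ with $p=p_1$. With probability at least $0.984$, it contains no linked set of size above $k$.

On this event, partition $X$ into as few linked sets as possible. All parts are clusters. They form a separated family, since otherwise two of them could be merged. If the conclusion of Lemma 3 also holds, then
$$\Pi_X\preceq2\sum_{S\subseteq X\text{ cluster}}\Pi_S.$$
On the remaining event, use $\Pi_X\preceq I$. Taking expectations,
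$$\|\mathbb E\Pi_X\|\le2\theta(p_1)+0.016+kn^{-7}\le\tfrac18.$$
Finally, $\mathbb P(|X|\ge n)\ge1/2$, so $\mathbb E\Pi_{Y_n}\preceq2\,\mathbb E\Pi_X\preceq\frac14I$. ∎
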